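# WHEN READING AN EVALUATION CACHE PAYS: EXACT WORK LAWS FOR AN EXPENSIVE REFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cached table of $h$ evaluation rows can be refined by scoring selected models on new examples. The known sharp work laws for this problem are attained by plans that ignore the cached values when choosing what to score. We determine how much better one can do when $M$ candidates are compared with a reference whose evaluations cost $c\ge1$ times as much. Rows are i.i.d., scores lie in $[0,1]$ with arbitrary cross-model dependence, and every comparison must have MSE at most $d$ under a hard work cap. For fixed $c$, as $h,M\to\infty$ with $dh\to\rho\in(1/4,1)$ and $(\log M)/h\to\beta$, we find the exact limit of optimal work divided by $h$. It is a two-variable maximization under a Kullback–Leibler constraint.

Two new transitions appear when the reference cannot be evaluated again. For $\rho>1/2$, work is $\Theta(h)$ while $\beta$ is below the capacity of a binary symmetric channel with error probability $1-\rho$. Above capacity it is exponential in $h$, and we find the exponent. At $d=1/(2h)$, work is $(1+o(1))h\sqrt M$ provided $M\log M=o(h)$. Precommitted plans need $\Theta(Mh)$ in both cases. The lower bounds allow fully adaptive acquisition and arbitrary estimators. The upper bounds use one batch of queries and unbiased estimators.

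## 1 INTRODUCTION

The reference in a model comparison is often the most expensive system to run. It may be the uncompressed parent of many small variants, a panel of human raters, or a service that has been retired. Suppose that the reference and all candidates were scored on $h$ shared examples, and that a later report needs more precise candidate–reference differences than this cache supports.

Anonymous (2026), which we call the source paper, formalizes this problem. At unit prices it finds a threshold $d_0(h)\sim1/(4h)$ above which fresh reference scores suffice. Its adaptive lower bounds on hard work are met by *precommitted* plans, which choose their queries without reading any score. At general prices it determines the adaptive optimum when $dh\to0$, where the cache is negligible, and a precommitted plan is again asymptotically optimal. This leaves a question:

> *when the reference is expensive and the cache still matters, how much worst-case work can be saved by reading the cache before spending?*

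One might expect no saving, since the candidates need not predict the reference. However, the comparisons with the largest variance are those whose candidate is negatively correlated with the reference. If few candidates look like this in the cache, they can be refreshed individually. If many truly are like this, they form a cheap proxy for the reference. The remaining obstacle is a library so large that many candidates look correlated by chance. We find the exact balance among these effects.

### 1.1 Overview of Our Results

**Exact work at every reference price.** Theorem 1 gives the limiting adaptive work for every fixed price $c\ge1$, every precision $\rho\in(1/4,1)$, and every library exponent $\beta$. It also determines exactly when reading the cache helps at leading order. For $\rho\ge1/2$ and finite $c$, it helps if and only if
$$\beta<\log\frac{2}{1+c^{-1/2}}.$$
This range is empty at the unit price and nonempty at every higher price.

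**The capacity of a cache.** Call the reference *frozen* if it cannot be evaluated again. For a frozen reference and $\rho\in(1/2,1)$, put
$$C(\rho)=\log2+\rho\log\rho+(1-\rho)\log(1-\rho).$$
If $\beta<C(\rho)$, then $\Theta(h)$ candidate evaluations refine all $M$ comparisons, a factor $\Theta(M)$ fewer than precommitted plans need. For finite $\beta\ge C(\rho)$, the optimal work is $Me^{-hC(\rho)+o(h)}$ (Theorem 2).

**A second precision threshold.** For a frozen reference and $M\log M=o(h)$, work divided by $h$ is bounded, of order $\sqrt M$, or of order $M$, according as $\rho>1/2$, $d=1/(2h)$, or $1/4<\rho<1/2$. Theorems 1 and 3 give the constants and the transition window. Precommitted work is linear in $M$ on both sides of this threshold.

**Related work.** Appendix B compares these results with earlier work and credits the tools we use.

## 2 PRELIMINARIES

We use the experiment of the source paper on a star with reference $0$ and candidates $1,\dots,M$, where $M\ge2$. Score rows $Y\in[0,1]^{M+1}$ are i.i.d. from an unknown law $P$, and the cache $\mathcal C$ holds $h$ complete rows. Before each fresh row is drawn, a policy chooses which coordinates to see. It may use the cache, earlier observations and independent randomness, and it may stop at any time.

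A candidate evaluation costs $1$ and a reference evaluation costs $c\in[1,\infty]$, where $c=\infty$ denotes a frozen reference. Rows carry no separate charge. With $\theta_i=\mathbb E(Y_i-Y_0)$, a procedure is *feasible* if
$$\sup_P\max_i\mathbb E(\widehat\theta_i-\theta_i)^2\le d.$$
The expectation includes the cache. Let $W^{\rm ad}$ be the infimum of the reserves $W$ for which some feasible procedure spends at most $W$ on every run. Define $W^{\rm pre}$ in the same way for possibly random query plans that are independent of all scores.

Logarithms are natural. Our asymptotic regime is
$$c\text{ fixed},\qquad h,M\to\infty,\qquad dh\to\rho\in(1/4,1),\qquad \frac{\log M}{h}\to\beta\in[0,\infty].\tag{1}$$
For $\rho>1$ the cache alone suffices, and $\rho=1/4$ is the threshold of the source paper.

We work with signed scores in $[-1,1]$:
$$X_i=2Y_i-1,\qquad Z=1-2Y_0,\qquad \vartheta_i=\mathbb E(X_i+Z)=2\theta_i.$$
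The MSE target for $\vartheta_i$ is $4d$. The divergence between random signs with means $s$ and $r$ is
$$\operatorname{kl}(s\|r)=\frac{1+s}{2}\log\frac{1+s}{1+r}+\frac{1-s}{2}\log\frac{1-s}{1-r}.$$
In particular $C(\rho)=\operatorname{kl}(2\rho-1\|0)$.

For $s\in[0,1]$ and $x\ge0$, define
$$V(s,x)=1-s^2+\frac{(1+s)^2}{1+x},\qquad \phi_\rho(s)=\frac{[2+2s-4\rho]_+}{4\rho-1+s^2}.$$
If $X_i$ and $Z$ are fair signs with correlation $s$, then $V(s,x)/h$ is the variance of the regression estimate of $\vartheta_i$ after $xh$ extra observations of $Z$. It decreases strictly in $x$, and
$$V(s,x)\le4\rho\iff x\ge\phi_\rho(s).\tag{2}$$
Where $\phi_\rho$ is positive, its derivative has the sign of $4\rho-1-s$. Its unique maximizer is therefore $s_\rho=\min\{1,4\rho-1\}$, with value
$$\omega(\rho)=\begin{cases}1/(4\rho-1),&1/4<\rho\le1/2,\\ 1/\rho-1,&1/2\le\rho<1.\end{cases}$$

## 3 THE EXACT WORK LAW FOR A PRICED REFERENCE

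Call $(r,s)$ *admissible* if $0<r\le s<1$ and $\operatorname{kl}(s\|r)\le\beta$. Define
$$\Lambda(\rho,c,\beta)=\sup_{(r,s)\text{ admissible}}\ \min\{c,r^{-2}\}\,\frac{[2+2s-4\rho]_+}{4\rho-1+s^2}\ \in(0,\infty].\tag{3}$$

**Theorem 1.** *In regime (1),*
$$\frac{W^{\rm ad}}{h}\longrightarrow\Lambda(\rho,c,\beta).$$
*For precommitted plans, $W^{\rm pre}/h\to c\,\omega(\rho)$ if $c<\infty$, and $W^{\rm pre}/(Mh)\to\omega(\rho)$ if $c=\infty$.*

The variables in (3) describe the hardest population. One candidate has correlation $s$ with $Z$, and all the others are decoys with correlation $r$. When $\operatorname{kl}(s\|r)<\beta$, too many decoys resemble the hard candidate for a policy to find it. The policy must then buy the equivalent of $h\phi_\rho(s)$ reference observations. Each costs $c$ if bought directly, or $r^{-2}$ if bought through decoys. A larger $r$ hides the hard candidate better, but it also makes the proxy cheaper.

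**Corollary 1.** *(a) For $c<\infty$, the adaptive and precommitted limits coincide if and only if*
$$\beta\ge\beta_\star:=\operatorname{kl}\big(s_\rho\,\|\,\min\{s_\rho,c^{-1/2}\}\big).$$
*(b) For fixed $\rho$, as $c\to\infty$,*
$$\Lambda(\rho,c,0)=\begin{cases}O_\rho(1),&1/2<\rho<1,\\ 2c^{3/2}/(c+1),&\rho=1/2,\\ (1+o(1))\,c\,\dfrac{2-4\rho}{4\rho-1},&1/4<\rho<1/2.\end{cases}$$

The procedure that attains (3) estimates no covariance matrix and sets aside no pilot sample. Fix $0\le r<s<1$ and $u>0$, and put
$$\lambda=\frac{\operatorname{artanh}s-\operatorname{artanh}r}{2u},\qquad a=\frac{s-r}{2\lambda(1-r^2)(u+s)},\qquad b=1-u-ar.\tag{4}$$
Read the cached rows $t=1,\dots,h$ in order, computing probability vectors $p_t$ and residuals $U_{t,i}$:
$$p_{t,i}\propto\exp\Big(\lambda\sum_{k<t}U_{k,i}^2\Big),\qquad U_{t,i}=X_{t,i}+(1-b)Z_t-a\sum_jp_{t,j}X_{t,j}.\tag{5}$$
Thus the control variate gives most weight to the candidates whose comparisons have been served worst so far.

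Next draw $n\ge1$ candidates independently from $\bar p=h^{-1}\sum_tp_t$. Evaluate each on its own fresh row, and call the average $\bar X$. Let $\bar Z$ average $n_0$ reference evaluations on further rows. Report $\widehat\theta_i=\widehat\vartheta_i/2$, where
$$\widehat\vartheta_i=\frac1h\sum_{t=1}^hU_{t,i}+a\bar X+b\bar Z.$$
If $b=0$, take $n_0=0$ and omit the terms involving it.

**Proposition 1.** *For every $h$, $M$ and $P$, this procedure is unbiased and satisfies, for every $i$,*
$$\mathbb E(\widehat\vartheta_i-\vartheta_i)^2\le\frac{1+2su+u^2}{h}+\frac{\log M-h\operatorname{kl}(s\|r)}{\lambda h^2}+\frac{a^2}{n}+\frac{b^2}{n_0}.\tag{6}$$

The proof bounds $\sum_tU_{t,i}^2$ for every possible cache, using a sharp exponential inequality (Lemma 2). That inequality produces the same divergence that governs hiding in the lower bound, which is why the constants match. Appendices C–E give the proofs.

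## 4 THE CAPACITY OF A CACHE

With a frozen reference, (3) can be infinite. This occurs when a hard candidate can hide among decoys that carry no information about $Z$. The next theorem locates that point and gives the cost beyond it.

**Theorem 2.** *In regime (1), let $c=\infty$, $\rho\in(1/2,1)$ and $\beta<\infty$. If $\beta<C(\rho)$, then $W^{\rm ad}=\Theta(h)$. If $\beta\ge C(\rho)$, then*
$$\frac1h\log W^{\rm ad}\longrightarrow\beta-C(\rho).$$

For fair binary scores, the cached mean difference misses the target when the candidate disagrees with the reference with probability above $\rho$. An independent fair candidate shows that much disagreement in the cache with probability $e^{-hC(\rho)+o(h)}$. The theorem says that the number of these false alarms determines the exponent of the cost, and that no dependence structure forces a larger one. For attainment, we remove a candidate from (5) once its residuals become too large and refresh it separately. The number removed is bounded on every run, so the work cap is hard.

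## 5 A SECOND PRECISION TRANSITION

The capacity $C(\rho)$ vanishes at $\rho=1/2$. Below this precision, even a candidate that is independent of the frozen reference needs fresh observations.

**Theorem 3.** *Let $c=\infty$ and $h,M\to\infty$.*

*(a) If $\log M=o(h)$ and $dh\to\rho\in(1/4,1/2)$, then*
$$\frac{W^{\rm ad}}{Mh}\longrightarrow\frac{2-4\rho}{4\rho-1}.$$

*(b) If $M\log M=o(h)$ and $h\sqrt M\,[d-1/(2h)]\to\Delta\in\mathbb R$, then*
$$\frac{W^{\rm ad}}{h\sqrt M}\longrightarrow\sqrt{1+4\Delta^2}-2\Delta.$$

The limit in (a) equals $\omega(\rho)-1$, so reading the cache saves asymptotically $h$ evaluations per candidate. In (b), each fresh score serves twice: it refines its own candidate and contributes to the shared proxy. With work $zh\sqrt M$, the first use lowers the normalized risk by $z/\sqrt M$, while noise in the proxy raises it by $1/(z\sqrt M)$. The limit is the positive solution of $1/z-z=4\Delta$. Appendix F proves Theorems 2 and 3.

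## 6 A FINITE EXAMPLE

Take $r=0$ and $u=1$ in Proposition 1. Then $b=0$, $a\le1/(1+s)$ and $\operatorname{kl}(s\|0)\ge s^2/2$. Whenever $2(\log M)/h\le s^2<1$, the procedure uses $n$ candidate evaluations, no reference evaluation, and guarantees
$$\sup_P\max_i\mathbb E(\widehat\theta_i-\theta_i)^2\le\frac{1+s}{2h}+\frac1{4(1+s)^2n}.\tag{7}$$

Consider $h=192$, $d=1/256$ and $M=4096$. The choice $s=0.3$ is allowed, and $1/256-1.3/384=1/1920$. Hence **285 evaluations** certify all 4096 comparisons.

For precommitted plans, Theorem 11 of the source paper bounds expected work below by $[(d^{-1/2}-1)^2-h]_+$ times the weighted fractional vertex-cover number. Here that bound is $33\min\{c,4096\}$. It exceeds 285 as soon as $c\ge9$, and it equals **135,168** for a frozen reference.

## 7 CONCLUSION

The optimality of precommitted refinement does not extend to an expensive reference when $dh\to\rho\in(1/4,1)$. Formula (3) gives the full extent of the possible improvement on a star. With a frozen reference, the saving can be of order $M$, and it is limited by a precision threshold and a capacity threshold. We have not determined the analogous formula for general comparison graphs, or the critical law at $d=1/(2h)$ beyond $M\log M=o(h)$.

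# Appendix

## A ROADMAP AND NOTATION

Appendix C proves Proposition 1. Appendix D develops the lower bounds. Appendix E matches them to prove Theorem 1, and Appendix F treats the frozen-reference transitions.

In the proofs, "risk" means the MSE for $\vartheta_i$, whose target is $4d$. We use Hoeffding's lemma (Hoeffding, 1963): if $\xi$ lies in an interval of length $\ell$, then $\log\mathbb Ee^{\lambda\xi}\le\lambda\mathbb E\xi+\lambda^2\ell^2/8$ for all real $\lambda$.

## B RELATED WORK

**Shared caches.** The experiment, the accuracy requirement and the adaptive use of the van Trees inequality come from the source paper. That paper also gives a variance screen that lowers spending on favorable populations while retaining a worst-case reserve. Our results lower the reserve itself. Its threshold $d_0(h)$ is exact for each finite $h$, whereas our thresholds are asymptotic.

**Cheap proxies.** The variance $V$ comes from classical two-phase regression estimation (Cochran, 1977), which also underlies prediction-powered inference (Angelopoulos et al., 2023). MultiPPI (Cowen-Breen et al., 2026) is the closest allocation result. It is minimax among fixed allocations for one linear functional with known covariance, and its guarantee for estimated covariance requires a small error in Frobenius norm. Here one budget serves $M$ functionals, with dependence unknown and $M$ possibly exponential in $h$.

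Dorner et al. (2025) prove a factor-two limit on label savings for unbiased estimators, under an assumption on the judge's accuracy. The factor two between $1/h$ and our threshold $1/(2h)$ has a different cause. It is the ratio of the contrast variances for complementary and for independent scores.

**Adaptive control variates and online learning.** Choosing a control variate from earlier observations to preserve a martingale is an established device (Kim & Henderson, 2007; Zrnić & Candès, 2024). Sfyraki & Wang (2026) use online learning to choose labeling probabilities for a single mean. Controlling many cumulative losses through a weighted average follows Blackwell (1956) and the exponential-weights method (Freund & Schapire, 1997; Cesa-Bianchi & Lugosi, 2006). Our additions are the recursion (5), the sharp inequality behind it, and the matching lower bound.

**Lower-bound tools.** Lemma 3 is the van Trees inequality (Gill & Levit, 1995). Lemma 4 is a version of the subadditivity of $\chi^2$-information (Evans et al., 2000; Abbe & Boix-Adserà, 2019). The Hölder step in Proposition 2 is the usual Rényi change of measure, as in strong converses for channel coding (Arimoto, 1973). We include proofs of the forms we need.

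## C PROOFS FOR THE CACHE-WEIGHTED ESTIMATOR

### C.1 Reusing the whole cache

**Lemma 1.** *Fix $i$. Let $U_t=X_{t,i}+Z_t-\langle q_t,(Z_t,X_t)\rangle$, where the bounded vector $q_t$ depends only on cached rows before $t$. Let $F$ be a statistic with $\mathbb E[F\mid\mathcal C]=h^{-1}\sum_t\langle q_t,\mathbb E(Z,X)\rangle$. Then $h^{-1}\sum_tU_t+F$ is unbiased for $\vartheta_i$, with risk at most*
$$\mathbb E\Big[h^{-2}\sum_tU_t^2+\operatorname{Var}(F\mid\mathcal C)\Big].$$

*Proof.* Let $\mathbb E_{t-1}$ condition on the rows before $t$. The error equals
$$h^{-1}\sum_t(U_t-\mathbb E_{t-1}U_t)+(F-\mathbb E[F\mid\mathcal C]).$$
These $h+1$ terms are centered and orthogonal, and $\mathbb E(U_t-\mathbb E_{t-1}U_t)^2\le\mathbb EU_t^2$. □

### C.2 A sharp one-row inequality

**Lemma 2.** *Let $\lambda,a,b$ be as in (4). Let $p$ be a probability vector, let $Z,X_1,\dots,X_M\in[-1,1]$, and put $m=\sum_ip_iX_i$. Then*
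$$\sum_ip_i\,e^{\lambda(X_i+(1-b)Z-am)^2}\le e^{\lambda(1+2su+u^2)-\operatorname{kl}(s\|r)}.\tag{8}$$

*Proof.* The left side is convex in $Z$ and is unchanged when all scores change sign. We may therefore take $Z=1$. Put $u_0=1-b=u+ar>0$ and $y=u_0-am$, and regard $m=(u_0-y)/a$ as a function of $y$.

Bounding the convex function $x\mapsto e^{\lambda(x+y)^2}$ by its chord on $[-1,1]$ shows that the left side is at most $e^\lambda f(y)$, where
$$f(y)=e^{\lambda y^2}\big(\cosh2\lambda y+m\sinh2\lambda y\big).$$
At $y=u$ we have $m=r$. Tilting a sign of mean $r$ by $e^{2\lambda ux}$ gives a sign of mean $s$, so
$$\operatorname{kl}(s\|r)=2\lambda us-\log(\cosh2\lambda u+r\sinh2\lambda u).$$
The right side of (8) is therefore $e^\lambda f(u)$. It remains to prove $f(y)\le f(u)$ whenever $|m|\le1$.

*Nonnegative $y$.* For $y>0$, differentiation gives
$$f'(y)=\frac{2\lambda}{a}\,e^{\lambda y^2}\sinh(2\lambda y)\Big(G(y)-\frac1{2\lambda}\Big),$$
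where
$$\begin{aligned}G(y)&=a\big[(y+m)\coth2\lambda y+1+my\big]\\&=\big(u_0-(1-a)y\big)\coth2\lambda y+a+y(u_0-y).\end{aligned}$$
Since $\tanh2\lambda u=(s-r)/(1-rs)$,
$$G(u)=a\,\frac{(u+s)(1-r^2)}{s-r}=\frac1{2\lambda}.$$

Consider any positive root of $G=1/(2\lambda)$. If $m\ge0$ there, the inequality $\coth x\ge1/x$ gives
$$a(1+m/y)+2\lambda a\le1,$$
and hence $am\le y$. If $m<0$, then $am\le y$ is immediate. Applied at the root $y=u$, the same inequality gives
$$(1+2\lambda)a\le1.\tag{9}$$

Differentiating the second expression for $G$ yields
$$G'(y)=-(1-a)\Big[\coth2\lambda y-\frac{2\lambda y}{\sinh^22\lambda y}\Big]-\frac{2\lambda u_0}{\sinh^22\lambda y}+(am-y).$$
The bracket is nonnegative because $\sinh x\cosh x\ge x$ for $x\ge0$, and $a\le1$ by (9). Thus $G'<0$ at every positive root, so $u$ is the only one. It follows that $f$ increases on $[0,u]$ and decreases on $[u,\infty)$. In particular $f(u)\ge f(0)=1$.

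*Negative $y$.* Here $0<m\le1$ and $|y|\le am$. Hoeffding's lemma gives $\cosh x+m\sinh x\le e^{mx+x^2/2}$. Using (9),
$$\log f(y)\le\lambda|y|\big[(1+2\lambda)|y|-2m\big]\le-\lambda|y|m\le0.$$
Hence $f(y)\le1\le f(u)$. □

*Proof of Proposition 1.* The potential $\sum_i\exp(\lambda\sum_{k\le t}U_{k,i}^2)$ starts at $M$. Each row multiplies it by at most the right side of (8). Consequently, for every cache and every $i$,
$$\sum_tU_{t,i}^2\le h(1+2su+u^2)+\frac{\log M-h\operatorname{kl}(s\|r)}{\lambda}.$$
Apply Lemma 1 with $q_t=(b,ap_t)$ and $F=a\bar X+b\bar Z$. Given the cache, the fresh observations are independent and lie in $[-1,1]$, so $\operatorname{Var}(F\mid\mathcal C)\le a^2/n+b^2/n_0$. □

## D LOWER BOUNDS FOR FULLY ADAPTIVE ACQUISITION

### D.1 One family of populations

All our lower bounds use sign-valued scores. The candidates are independent given $Z$, and
$$\mathbb EZ=\tau_0,\qquad\mathbb E[X_j\mid Z]=r_jZ+\tau_j.\tag{10}$$
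Thus $\vartheta_i=(1+r_i)\tau_0+\tau_i$. The numbers $r_j\ge0$ are fixed. Each $\tau_j$ is either fixed at zero or free. Free parameters have independent priors with density $\varepsilon^{-1}\cos^2(\pi\tau/2\varepsilon)$ on $[-\varepsilon,\varepsilon]$, where $\max_jr_j+\varepsilon<1$. This density has Fisher information $\pi^2/\varepsilon^2$.

The likelihood scores of a complete row are
$$\sigma_0=\frac{Z-\tau_0}{1-\tau_0^2},\qquad\sigma_j=\frac{X_j}{1+X_j(r_jZ+\tau_j)}.$$
For $j\ge1$, the score $\sigma_j$ is centered given all the other coordinates. The scores are therefore orthogonal, and
$$\mathbb E\sigma_0^2\le\frac1{1-\varepsilon^2},\qquad\mathbb E\sigma_j^2\le\frac1{1-(r_j+\varepsilon)^2}.$$
For a direction $e$ in the free parameters, let $J_\tau(S)$ be the second moment of the conditional expectation of $\sum_je_j\sigma_j$ given the coordinates in $S$. This is the directional Fisher information of a row observed on $S$.

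**Lemma 3.** *Every policy with finite reserve, with fresh query sets $S_1,S_2,\dots$, and every estimator satisfy*
$$\mathbb E(\widehat\vartheta_i-\vartheta_i)^2\ge\frac{(\partial_e\vartheta_i)^2}{\mathbb E\big[hJ_\tau(\mathrm{all})+\sum_tJ_\tau(S_t)\big]+\pi^2\|e\|^2/\varepsilon^2},$$
*where the expectations include the prior.*

*Proof.* The number of nonempty queries is bounded, and the policy's decision kernels do not depend on $\tau$. The directional score of the joint law of $\tau$ and the transcript is therefore the prior score plus the scores of the observed rows. The latter are martingale differences given $\tau$, so the second moment of the total score is the stated denominator.

We may clip the estimator to $[-2,2]$. Since the prior density vanishes at the boundary, integration by parts shows that the expected product of the total score with $\widehat\vartheta_i-\vartheta_i$ is $\partial_e\vartheta_i$. Apply Cauchy–Schwarz. □

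The next lemma shows that querying many decoys on the same row cannot beat the rate $r^2$ per evaluation.

**Lemma 4.** *Let $S$ be a set of candidates with $r_j=r$, and put $\eta=1-(r+\varepsilon)^2$. Then $\operatorname{Var}\mathbb E[Z\mid X_S]\le|S|r^2/\eta$. If $\tau_j=0$ for all $j\in S$, the bound improves to $|S|r^2$.*

*Proof.* Reveal the candidates one at a time, and let $g$ be the current conditional mean of $Z$. The next sign $X_j$ has conditional mean $rg+\tau_j$ and conditional covariance $r(1-g^2)$ with $Z$. The updated mean is affine in the two-valued variable $X_j$, so its increment has conditional variance
$$\frac{r^2(1-g^2)^2}{1-(rg+\tau_j)^2}.$$
This is at most $r^2/\eta$, and at most $r^2$ when $\tau_j=0$. Sum over the martingale increments. □

### D.2 Hiding one candidate

**Proposition 2.** *Fix $c\in[1,\infty]$, $0\le r\le s<1$ and $x\ge0$, and put $\kappa=\max\{r^2,1/c\}$. Suppose that $h\to\infty$, $dh\to\rho$, and there are feasible procedures with finite reserves $W$ such that $\kappa W\le xh$. Assume either*

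*(i) $r=s$ and $W=o(Mh)$, or*

*(ii) $W\le Me^{-h\beta'}$ for a fixed $\beta'>\operatorname{kl}(s\|r)$.*

*Then $4\rho\ge V(s,x)$.*

*Proof.* Fix $A>0$ and a small $\delta\in(0,1)$, and set $\varepsilon=A/\sqrt h$.

Under $\mathsf P_i$, candidate $i$ has $r_i=s$ and the parameters $\tau_0,\tau_i$ are free. Every other candidate is a decoy, with $r_j=r$ and $\tau_j=0$. Under $\mathsf Q$, all candidates are decoys and $\tau_0$ is free. The second parameter is drawn from its prior and ignored.

Let $B_i$ be the event that the policy requests more than $\delta h$ evaluations of candidate $i$. At most $W/(\delta h)$ of these events occur on any run. We can therefore fix $i$ with
$$\mathsf Q(B_i)\le\frac{W}{\delta hM}.$$
Truncate the policy by stopping just before the request that would cause $B_i$, and report $0$ in that case. Since $|\vartheta_i|\le3\varepsilon$, the truncated procedure has Bayes risk at most $4d+9\varepsilon^2\mathsf P_i(B_i)$ under $\mathsf P_i$.

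*The truncation is rarely used.* Add to the truncated transcript the two parameters and the value of $Z$ on every requested row. The likelihood ratio $L=d\mathsf P_i/d\mathsf Q$ of this transcript has one factor for each observed score of candidate $i$. There are at most $(1+\delta)h$ factors. Put
$$\chi=\max_{z=\pm1,\ |\tau|\le\varepsilon}\ \sum_{\xi=\pm1}\Big(\frac{1+\xi(sz+\tau)}2\Big)^{1+\delta}\Big(\frac{1+\xi rz}2\Big)^{-\delta}\ge1.$$
Each query is chosen before its row is drawn. Hence the running value of $L^{1+\delta}\chi^{-N}$, where $N$ counts the factors so far, is a $\mathsf Q$-supermartingale. This gives $\mathbb E_{\mathsf Q}L^{1+\delta}\le\chi^{(1+\delta)h}$. The event $B_i$ is determined by the truncated transcript, so Hölder's inequality yields
$$\mathsf P_i(B_i)\le\chi^h\,\mathsf Q(B_i)^{\delta/(1+\delta)}.$$

In case (i), comparison with the second moment of the likelihood ratio gives $\chi\le1+\varepsilon^2/(1-r^2)$. Thus $\chi^h$ is bounded, while $\mathsf Q(B_i)\to0$.

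In case (ii), $\log\chi\to\delta D_{1+\delta}$, where $D_{1+\delta}$ is the Rényi divergence between signs of means $s$ and $r$. It tends to $\operatorname{kl}(s\|r)$ as $\delta\downarrow0$. Thus $D_{1+\delta}<\beta'/(1+\delta)$ for all small $\delta$, while eventually $\mathsf Q(B_i)\le e^{-h\beta'}$.

In both cases $\mathsf P_i(B_i)\to0$.

*The truncated policy has limited information.* Move $(\tau_0,\tau_i)$ in the direction
$$e=(\zeta,1-s^2),\qquad\zeta=\frac{1+s}{1+x}.$$
Then $\|e\|^2\le5$, and $\partial_e\vartheta_i=V(s,x)=(1+x)\zeta^2+1-s^2$. The following bounds are uniform over the prior.

- At most $(1+\delta)h$ rows contain candidate $i$, counting the cache. Each has information at most $\zeta^2+1-s^2+o(1)$.
- A row that contains the reference but omits $i$ costs at least $c$. Its information is at most $\zeta^2(1+o(1))$.
- A row of $k$ decoys costs $k$. By Lemma 4, its information is at most $kr^2\zeta^2(1+o(1))$.

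The last two kinds contribute at most $\kappa W\zeta^2(1+o(1))$. The total information is thus at most $h[(1+\delta)V(s,x)+o(1)]$. Lemma 3 gives, in the limit,
$$4\rho\ge\frac{V(s,x)^2}{(1+\delta)V(s,x)+5\pi^2/A^2}.$$
Let $A\to\infty$ and $\delta\downarrow0$. □

## E PROOFS OF THEOREM 1 AND COROLLARY 1

### E.1 Precommitted plans

For $x>0$, put $u=[1-x]_+/(1+x)$. Add the cached mean of $X_i+uZ$ to $1-u$ times the mean of $\lceil xh\rceil$ fresh observations of $Z$. This estimate is unbiased, and $h$ times its risk is at most
$$(1+u)^2+\frac{(1-u)^2}{x}=\begin{cases}4/(1+x),&x\le1,\\1+1/x,&x\ge1.\end{cases}$$
This is below $4\rho$ when $x>\omega(\rho)$, which proves the upper bound for $c<\infty$. For $c=\infty$, exchange the roles of $X_i$ and $Z$ and refresh every candidate.

For the lower bounds, choose a candidate $i$ whose expected fresh count is at most $W/M$. This expectation does not depend on the population. Use $\mathsf P_i$ from Proposition 2 with $r=0$ and any $s\in[0,1)$, without truncation.

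Suppose $c<\infty$ and $W\le cxh$ along a subsequence. The expected number of rows containing $i$ is $h+o(h)$, so the same information count gives $4\rho\ge V(s,x)$.

Suppose $c=\infty$ and $W\le xMh$ along a subsequence. Only the fresh observations of $X_i$ are informative, and their expected number is at most $xh$. If a direction moves $\mathbb EZ$ and $\mathbb EX_i$ at rates $\zeta$ and $\zeta'$, a complete row has information
$$\frac{\zeta^2-2s\zeta\zeta'+\zeta'^2}{1-s^2}+o(1),$$
and $X_i$ alone has information $\zeta'^2+o(1)$. Take $\zeta'=(1+s)/(1+x)$ and $\zeta=s\zeta'+1-s^2$. Then $\partial_e\vartheta_i=V(s,x)$, and the total information is at most $h[V(s,x)+o(1)]$. Lemma 3, followed by $A\to\infty$, again gives $4\rho\ge V(s,x)$.

In both cases (2) gives $x\ge\sup_s\phi_\rho(s)=\omega(\rho)$. □

### E.2 Properties of the formula

We first prove the assertions of Corollary 1 about $\Lambda$. Put $r_0=c^{-1/2}$, with $r_0=0$ if $c=\infty$. Clearly $\Lambda\le c\,\omega(\rho)$.

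For (a), suppose $\beta\ge\beta_\star$. Every pair $(\min\{s,r_0\},s)$ with $0<s<s_\rho$ is admissible and has objective $c\phi_\rho(s)$. Letting $s\uparrow s_\rho$ gives $\Lambda=c\,\omega(\rho)$. Now suppose $\beta<\beta_\star$, so that $r_0<s_\rho$. Admissible pairs with objective tending to $c\,\omega(\rho)$ would satisfy $s\to s_\rho$ and $\limsup r\le r_0$. This forces $\liminf\operatorname{kl}(s\|r)\ge\beta_\star>\beta$, a contradiction.

For (b), admissibility means $r=s$.

- If $\rho>1/2$, the objective vanishes unless $r>2\rho-1$, so it is bounded uniformly in $c$.
- If $\rho=1/2$, it equals $\min\{c,r^{-2}\}\,2r/(1+r^2)$, which increases up to $r_0$ and then decreases.
- If $\rho<1/2$, then $\Lambda/c=\sup_r\min\{1,1/(cr^2)\}\phi_\rho(r)\to\phi_\rho(0)$.

We also need the following continuity property: if $\Lambda(\rho,c,0)<\infty$, then $\Lambda(\rho,c,\beta)\to\Lambda(\rho,c,0)$ as $\beta\downarrow0$. Pinsker's inequality gives $s-r\le\sqrt{2\beta}$ for admissible pairs. For finite $c$, the objective is uniformly continuous, which proves the claim. For $c=\infty$, finiteness forces $\rho>1/2$ by (b). A positive objective then requires $r>2\rho-1-\sqrt{2\beta}$, and uniform continuity applies again. □

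### E.3 The adaptive lower bound

Suppose that feasible reserves satisfy $W\le wh$ along a subsequence, with $w<\infty$. Take an admissible pair with $r=s$ or $\operatorname{kl}(s\|r)<\beta$. Proposition 2 applies with $x=w\max\{r^2,1/c\}$, under condition (i) or (ii) respectively. By (2),
$$w\ge\min\{c,r^{-2}\}\phi_\rho(s).$$
Every other admissible pair is a limit of such pairs, obtained by decreasing $s$ slightly. Hence $w\ge\Lambda$. □

### E.4 The adaptive upper bound

If $\Lambda=\infty$ there is nothing to prove, and if $\Lambda=c\,\omega(\rho)<\infty$ we use Appendix E.1. Otherwise fix $w$ with $\Lambda<w<c\,\omega(\rho)$. We construct feasible procedures with work $wh+O(1)$.

The argument uses only $\limsup(\log M)/h\le\beta$. By the continuity property above, we may therefore assume $\beta>0$. Since $w>\Lambda$, every admissible pair satisfies
$$V\big(s,\,w\max\{r^2,1/c\}\big)<4\rho.\tag{11}$$

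*A curve of parameters.* Put $r_1=2e^{-\beta}-1$, so that $\operatorname{kl}(1\|r)>\beta$ exactly when $r<r_1$. We must have $r_0<r_1$. Otherwise, for finite $c$ we would have $\beta\ge\beta_\star$, and for $c=\infty$ every pair $0<r\le s<1$ would be admissible. Either case gives $\Lambda=c\,\omega(\rho)$.

For $r\in[r_0,r_1)$, let $s\in(r,1)$ solve $\operatorname{kl}(s\|r)=\beta$, and define
$$v=\frac{1+s}{1+wr^2},\qquad u=v-s,$$
$$a=\frac uv\cdot\frac{s-r}{(1-r^2)(\operatorname{artanh}s-\operatorname{artanh}r)},\qquad\gamma=wrv-a.$$
These are continuous functions of $r$. When $u>0$, this $a$ agrees with (4), and $b=1-u-ar=r\gamma$. As $r\uparrow r_1$, we have $s\to1$ and $a\to0$, so $\gamma$ is eventually positive.

*Choosing a point on the curve.* If $\gamma(r_0)<0$, choose $r\in(r_0,r_1)$ with $\gamma(r)=0$. There $a=wrv>0$, and hence $u>0$. This case always applies when $c=\infty$, because $u=1$ and $a>0$ at $r=0$.

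If $\gamma(r_0)\ge0$, then $c<\infty$, and we choose $r=r_0$. We claim that again $u>0$. Put $x=w/c$, so that $u=(1-sx)/(1+x)$. If $u\le0$, then $1/x\le s$, and the pair $(\min\{r_0,1/x\},1/x)$ is admissible. By (11), $V(1/x,x)=1+1/x<4\rho$. Thus $x>1/(4\rho-1)\ge\omega(\rho)$, contrary to the choice of $w$.

We have found an admissible pair with $r\ge r_0$, $u>0$ and $\gamma\ge0$, such that either $\gamma=0$ or $c=r^{-2}$.

*Work and risk.* Apply Proposition 1 with
$$n=\Big\lceil\frac{ha}{rv}\Big\rceil,\qquad n_0=\Big\lceil\frac{hb}{v}\Big\rceil.$$
In either case the work is $h(a+\gamma)/(rv)+O(1)=wh+O(1)$. The fresh terms of (6) satisfy
$$h\Big(\frac{a^2}n+\frac{b^2}{n_0}\Big)\le v(ar+b)=wr^2v^2.$$
Also $1+2su+u^2=1-s^2+v^2$. Therefore $h$ times the risk is at most
$$1-s^2+(1+wr^2)v^2+o(1)=V(s,wr^2)+o(1).$$
By (11), the procedure is eventually feasible. Letting $w\downarrow\Lambda$ completes the proofs of Theorem 1 and Corollary 1. □

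## F PROOFS FOR A FROZEN REFERENCE

### F.1 The capacity threshold

**Proposition 3.** *For every $h,M$, every $s\in(0,1)$ and every integer $n\ge1$, there is an unbiased procedure that never evaluates the reference and satisfies*
$$W\le n\big(1+Me^{-h\operatorname{kl}(s\|0)}\big),\qquad\text{risk}\le\frac{2+2s}{h}+\frac9{h^2}+\frac1n.$$

*Proof.* Use (4) with $r=0$ and $u=1$, so that $b=0$ and $0<a\le1$. Write $K=\operatorname{kl}(s\|0)$ and
$$\psi=2+2s-K/\lambda=2+\lambda^{-1}\log\cosh2\lambda\ge2.$$
Initially all candidates are active. Run (5) with the weights restricted to active candidates, and track
$$\Phi_{t,i}=\exp\Big(\lambda\sum_{k\le t}(U_{k,i}^2-\psi)\Big).$$
Remove candidate $i$ after the first row $T_i$ at which $\Phi_{t,i}>e^{hK}$. From then on, keep its potential constant and set $U_{t,i}=Z_t$.

By Lemma 2, $\sum_i\Phi_{t,i}$ never increases. At most $Me^{-hK}$ candidates are therefore removed, whatever the cache.

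For a removed candidate, the squared residuals before row $T_i$ sum to at most $\psi(T_i-1)+hK/\lambda$. Row $T_i$ contributes at most $9$, and each later row contributes at most $1\le\psi$. Hence
$$\sum_tU_{t,i}^2\le\psi h+hK/\lambda+9=(2+2s)h+9.$$
This bound also holds for a candidate that is never removed.

In Lemma 1, the coefficient vector on the candidates is $ap_t$ up to removal and the $i$th unit vector afterwards. Its time average $\bar q$ is nonnegative with total mass at most one. Draw $n$ candidates from the normalized vector $\bar q$, evaluate them on separate rows, and multiply their average by the mass. This gives a valid statistic $F$ with conditional variance at most $1/n$. The surviving candidates share one such sample, and each removed candidate receives its own. □

*Proof of Theorem 2.* A positive objective in (3) requires $s>2\rho-1$. If $\beta<C(\rho)$, admissibility then keeps $r$ bounded away from zero. Thus $0<\Lambda<\infty$, and Theorem 1 gives $W^{\rm ad}=\Theta(h)$.

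Now let $\beta\ge C(\rho)$. For $0<s<2\rho-1$, Proposition 3 with $n=\lceil h/(2\rho-1-s)\rceil$ is eventually feasible. Letting $s\uparrow2\rho-1$ gives
$$\limsup h^{-1}\log W^{\rm ad}\le\beta-C(\rho).$$

For the converse, fix $\beta'>C(\rho)$ and choose $s\in(2\rho-1,1)$ with $\operatorname{kl}(s\|0)<\beta'$. Suppose that reserves $W\le Me^{-h\beta'}$ were feasible along a subsequence. Proposition 2 with $r=0$ and $\kappa=x=0$ would give $4\rho\ge2+2s$, a contradiction. Let $\beta'\downarrow C(\rho)$. □

### F.2 Using each fresh score twice

**Proposition 4.** *For every $h,M$ and every $x\ge1$, there is an unbiased procedure that never evaluates the reference, has work at most $xh+M$, and satisfies*
$$h\cdot\text{risk}\le1+\frac M{M+x}+\frac1x+8\sqrt{\frac{\log M}{h}}.\tag{12}$$

*Proof.* Given a positive probability vector $p_t$, define
$$g_{t,j}=\frac1{1+xp_{t,j}},\qquad q_{t,ij}=p_{t,j}g_{t,j}\big(1+x\mathbf 1\{i=j\}\big).$$
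The residuals are
$$U_{t,i}=X_{t,i}+Z_t-\sum_jq_{t,ij}X_{t,j}=Z_t+g_{t,i}X_{t,i}-\sum_jp_{t,j}g_{t,j}X_{t,j}.$$
Charge comparison $i$ the loss
$$\ell_{t,i}=U_{t,i}^2+\sum_j\frac{q_{t,ij}^2}{xp_{t,j}}=U_{t,i}^2+\frac1x\sum_jp_{t,j}g_{t,j}^2+(2+x)p_{t,i}g_{t,i}^2.$$
The three terms are at most $9$, $1$ and $3/4$, so $\ell_{t,i}\in[0,11]$. Choose $p_{t,i}\propto\exp(\lambda\sum_{k<t}\ell_{k,i})$ with $\lambda=\frac14\sqrt{(\log M)/h}$.

Evaluate candidate $j$ on $n_j=\lceil x\sum_tp_{t,j}\rceil$ rows of its own, obtaining the mean $\bar X_j$. The work is at most $xh+M$. Apply Lemma 1 with $F=h^{-1}\sum_{t,j}q_{t,ij}\bar X_j$. By Cauchy–Schwarz,
$$\frac{(\sum_tq_{t,ij})^2}{n_j}\le\sum_t\frac{q_{t,ij}^2}{xp_{t,j}},$$
so the risk is at most $h^{-2}\mathbb E\sum_t\ell_{t,i}$.

Fix a row and drop $t$ from the notation. The sum $\sum_ip_iU_i^2$ equals $Z^2$ plus the variance of $g_iX_i$ under $p$, so it is at most $1+\sum_ip_ig_i^2$. Therefore
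$$\begin{aligned}\sum_ip_i\ell_i&\le1+\sum_ip_ig_i^2(1+xp_i)+\frac1x\sum_ip_ig_i^2(1+2xp_i)\\&\le1+\sum_i\frac{p_i}{1+xp_i}+\frac1x\ \le\ 1+\frac M{M+x}+\frac1x,\end{aligned}$$
where the last step uses concavity. Hoeffding's lemma, applied to the exponential potential at each row, gives
$$\max_i\sum_t\ell_{t,i}\le\sum_t\sum_jp_{t,j}\ell_{t,j}+\frac{\log M}{\lambda}+\frac{121\lambda h}{8}.$$
The last two terms sum to at most $8\sqrt{h\log M}$. □

### F.3 A matching lower bound

**Proposition 5.** *Let $c=\infty$, $r\ge0$, $\varepsilon>0$, $\alpha\in[0,1]$ and $\eta=1-(r+\varepsilon)^2>0$. Every feasible reserve $W$ satisfies*
$$4d\ge\frac{(1+r+\alpha)^2}{\dfrac{h(1+\alpha^2)}{\eta}+\dfrac W{\eta^3}\Big(r^2+\dfrac{2\alpha r+\alpha^2}{M}\Big)+\dfrac{2\pi^2}{\varepsilon^2}}.\tag{13}$$

*Proof.* Use (10) with every $r_j=r$ and all parameters free. For comparison $i$, move $\tau_0$ at rate $1$ and $\tau_i$ at rate $\alpha$. Then $\partial_e\vartheta_i=1+r+\alpha$, and a cached row has information at most $(1+\alpha^2)/\eta$.

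For a fresh set $S$ of $k$ candidates, write $\bar\sigma_j=\mathbb E[\sigma_j\mid X_S]$. This vanishes for candidates outside $S$. Lemma 4, orthogonality and conditional Jensen give
$$\mathbb E\bar\sigma_0^2\le\frac{kr^2}{\eta^3},\qquad\sum_{i\in S}\mathbb E\bar\sigma_i^2\le\frac k\eta,\qquad\mathbb E\Big(\sum_{i\in S}\bar\sigma_i\Big)^2\le\frac k\eta.$$
By Cauchy–Schwarz, $\mathbb E[\bar\sigma_0\sum_{i\in S}\bar\sigma_i]\le kr/\eta^2$. Hence
$$\frac1M\sum_{i=1}^M\mathbb E(\bar\sigma_0+\alpha\bar\sigma_i)^2\le\frac{k}{\eta^3}\Big(r^2+\frac{2\alpha r+\alpha^2}{M}\Big).$$
The prior is the same for every $i$, and the fresh set sizes sum to at most $W$. The average over $i$ of the denominators in Lemma 3 is thus at most the denominator in (13). Apply that lemma to an index whose denominator is no larger than the average. □

*Proof of Theorem 3.* Fix $z>0$, and take $\varepsilon=h^{-1/4}$ in (13).

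For (a), put $x=zM$ in (12). Its right side tends to $1+1/(1+z)$, and the work is $(z+o(1))Mh$. Conversely, suppose that reserves $W\le zMh$ are feasible along a subsequence. Taking $r=0$ and $\alpha=1/(1+z)$ in (13) gives $4\rho\ge1+1/(1+z)$. The two bounds meet at $z=(2-4\rho)/(4\rho-1)$.

For (b), the target satisfies $4dh=2+(4\Delta+o(1))/\sqrt M$. Put $x=z\sqrt M$ in (12). The work is $(z+o(1))h\sqrt M$. Since $M\log M=o(h)$, the right side of (12) is
$$2+\frac{1/z-z+o(1)}{\sqrt M}.$$
The procedure is therefore eventually feasible if $1/z-z<4\Delta$.

Conversely, suppose that reserves $W\le zh\sqrt M$ are feasible along a subsequence. Take $r=1/(z\sqrt M)$ and $\alpha=1$ in (13). Both $1-\eta$ and $1/(h\varepsilon^2)$ are $o(M^{-1/2})$, so
$$4dh\ge\frac{4+(4/z+o(1))/\sqrt M}{2+(1/z+z+o(1))/\sqrt M}=2+\frac{1/z-z+o(1)}{\sqrt M}.$$
Thus $1/z-z\le4\Delta$. The function $1/z-z$ is strictly decreasing and equals $4\Delta$ at $z=\sqrt{1+4\Delta^2}-2\Delta$. □
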